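\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bH}{\mathbf H}
\newcommand{\bG}{\mathbf G}
\newcommand{\bX}{\mathbf X}
\newcommand{\by}{\mathbf y}
\newcommand{\bs}{\mathbf s}
\newcommand{\be}{\mathbf e}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\FF}{\mathbb F}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Scalable Security in Generic Interference Channels When All Unintended Receivers Collude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user real Gaussian interference channel in which each message must remain secret from the pooled outputs of all $K-1$ unintended receivers. The gains are constant, known to all parties and algebraically independent over the rationals, as almost all gains are. We prove that the sum secure degrees of freedom lie between $K/5$ and $K/3$ for every $K\ge2$, and so grow linearly with the number of users. The value previously claimed for this model is $1$. We also prove that the bound $K/3$ is attained if and only if $K\le4$, and in those cases we determine the whole secure degrees of freedom region. The scheme provides strong secrecy without external helpers, shared keys or a weak-interference assumption. It makes one constant channel emulate a short list of matched channel matrices, and five matrices suffice for any $K$. The exact value for $K\ge5$ remains open.
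\end{abstract}

\section{Introduction}\label{intro}
A radio signal reaches receivers for which it was not meant, and wiretap coding \cite{wyner,ck} protects it without assumptions on their computing power. In interference channels at high SNR, such coding is combined with alignment and structured cooperative jamming \cite{heyener,xu}. Koyluoglu et al.\ \cite{koyluoglu} achieved $K(K-2)/(2K-2)$ sum secure degrees of freedom (s.s.d.f.) over time- or frequency-selective channels. Gou and Jafar \cite{gou} also allowed some messages to be revealed to the eavesdropping receiver. For almost all constant gains, Xie and Ulukus proved that the s.s.d.f.\ is exactly $K(K-1)/(2K-1)$ \cite{xu} and found the whole region \cite{xuregion}. In each of these results the adversary holds a single channel output.

Babaheidarian, Salimi and Papadimitratos \cite[Definition~1]{bsp} posed the problem with a stronger requirement: each message must be secret given the outputs of \emph{all} the other receivers. Their main theorem states rates with weak secrecy for weak and moderately weak interference. They deduce an s.s.d.f.\ of $1$ for $K>2$ and describe it as optimal. Their secrecy analysis, however, treats one receiver at a time. Pooling changes the problem considerably, because $K-1$ outputs suffice to cancel any $K-2$ inputs. Every message must therefore be masked by each of the other transmitters separately, while the intended receiver has to remove all these masks from one output. We know of no earlier lower bound that grows with $K$ under this requirement.

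In this work we keep the definition of \cite{bsp} and take fixed, algebraically independent gains. We achieve an s.s.d.f.\ of $K/5$ with strong secrecy for every $K$, and we prove the upper bound $K/3$. For $K\le4$ we find the exact region; for $K=2$, where there is nothing to pool, it is due to Xie and Ulukus. For $K\ge5$ we show that $K/3$ is not attained. In particular, the optimum for such gains is exactly $1$ when $K=3$ and exceeds $1$ for every $K\ge4$.

Several ingredients come from earlier work. Matching channel matrices so that interference cancels is the idea of ergodic alignment \cite{nazer}, where fading supplies the matrices. Our inner codebooks use the monomial sets of \cite{cj,motahari}, and explicit algebraic conditions on the gains were used in \cite{stotz}. Masking an integer by a uniform integer at the cost of one bit is the principle of structured jamming \cite{heyener,xu}. The outer bound adapts the secrecy-penalty and helper arguments of \cite{xu}. The use of sumset inequalities to rule out equality in a degrees of freedom bound follows \cite{etkin,wu,gul}. The main new ingredients are the matched lists of Subsection~\ref{designs}, whose length stays bounded as $K$ grows, and the argument that separates $K\le4$ from $K\ge5$.

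Section~\ref{probstat} gives the model and Section~\ref{mainres} states the results. Sections~\ref{achieve} and~\ref{converse} prove achievability and the converse, and Section~\ref{conclude} concludes.

\section{Problem Statement}\label{probstat}
Let $K\ge2$ and $[K]=\{1,\dots,K\}$. Over a block of $N$ channel uses, Receiver $k$ observes
\begin{equation}
\by_k=\sum_{l=1}^K h_{kl}\bX_l+\mathbf z_k ,
\end{equation}
where the $\mathbf z_k$ are independent standard Gaussian vectors. Here $h_{kl}$ is the real gain from Transmitter $l$ to Receiver $k$, so the indices are transposed relative to \cite{bsp}. The matrix $\bH=(h_{kl})$ is known to all parties and does not depend on time or on the power $P$. The messages $W_l$ are independent and uniform on sets of size $\lceil2^{NR_l}\rceil$. Transmitter $l$ computes $\bX_l$ from $W_l$ and its own independent randomness, subject to $\|\bX_l\|^2\le NP$. Logarithms are binary, and the subscript $-j$ stands for all indices other than $j$.

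A matrix over a field of characteristic zero is \emph{generic} if no nonzero polynomial with rational coefficients vanishes at its entries. There are countably many such polynomials, so almost every real matrix is generic. A generic $\bH$ has an inverse $\bG=(g_{lj})$, and all entries of $\bH$ and $\bG$ are nonzero.

\begin{defi}[Achievable secure rates]\label{def1}
A tuple $(R_1,\dots,R_K)$ is achievable with \emph{weak secrecy} if, for every $\epsilon>0$ and all large $N$, there is a code with which each Receiver $k$ recovers $W_k$ from $\by_k$ with error probability below $\epsilon$, and
\begin{equation}\label{weak}
I(W_j;\by_{-j})\le N\epsilon\qquad(j\in[K]).
\end{equation}
It is achievable with \emph{strong secrecy} if \eqref{weak} can be replaced by
\begin{equation}\label{strong}
I(W_j;\by_{-j},W_{-j})\le\epsilon\qquad(j\in[K]).
\end{equation}
\end{defi}

Condition \eqref{weak} is that of \cite{bsp}. By the chain rule, \eqref{strong} also implies that any coalition of receivers learns at most $K\epsilon$ bits about all the remaining messages jointly.

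The secure degrees of freedom region $\mathcal D$ consists of all limits of $(R_1,\dots,R_K)/(\frac12\log(1+P))$ along sequences $P\to\infty$ of tuples achievable with weak secrecy. It is compact, and the s.s.d.f.\ is $d_\Sigma=\max_{d\in\mathcal D}\sum_kd_k$.

\section{Main Results}\label{mainres}
Put $r_K=3$ for $K\le4$, $r_5=4$, and $r_K=5$ for $K\ge6$.

\begin{theorem}[Achievable secure rates]\label{thm1}
Let $K\ge2$ and let $\bH$ be generic. For every $\eta>0$ there is a constant $c=c(\bH,\eta)$ such that, for every $P>0$, the rates
\begin{equation}
R_1=\dots=R_K=\left[\Big(\frac1{r_K}-\eta\Big)\frac12\log(1+P)-c\right]^+
\end{equation}
are achievable with strong secrecy.
\end{theorem}

\begin{theorem}[Converse]\label{thm2}
Let $K\ge2$ and let $\bH$ be generic.
\begin{enumerate}
\item[(a)] There is a constant $c'=c'(\bH)$ such that, for every $P>0$, every tuple achievable with weak secrecy satisfies
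\begin{equation}
2R_j+R_l\le\tfrac12\log(1+P)+c'\qquad(j\ne l).
\end{equation}
\item[(b)] If $K\ge5$, then $d_\Sigma<K/3$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor1}
For $K\ge2$ and generic $\bH$,
\begin{equation}
\frac K5\le\frac K{r_K}\le d_\Sigma\le\frac K3,
\end{equation}
and $d_\Sigma=K/3$ if and only if $K\le4$. For $K\le4$,
\begin{equation}\label{region}
\mathcal D=\{d\in\mathbb R_{\ge0}^K:\ 2d_j+d_l\le1\ \text{ for all }j\ne l\},
\end{equation}
and this region is achieved with strong secrecy.
\end{corollary}

The constant $c$ can be very large, and we do not claim a constant gap to capacity. Corollary~\ref{cor1} is proved in Subsection~\ref{proofcor}.

\section{Achievability Scheme}\label{achieve}
An input along the $j$-th column of $\bG$ is invisible to every receiver except Receiver $j$. To protect user $j$, each Transmitter $l$ therefore sends $g_{lj}t_{lj}$, where $t_{jj}$ carries the message and the other $t_{lj}$ are independent jamming words. The coalition then sees only the differences $t_{lj}-t_{jj}$. The difficulty is at the intended receivers: Receiver $k$ must extract $t_{kk}$ from the $K^2$ terms of $\sum_{l,j}h_{kl}g_{lj}t_{lj}$. We first solve this problem using several matched channel matrices, and then emulate these matrices on the given channel.

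\subsection{Matched channel matrices}\label{designs}
Write $\delta_{kl}$ for the Kronecker symbol and $\be_k$ for the $k$-th unit vector.

\begin{defi}[Design]
An \emph{$r$-term design} for a nonempty set $J\subseteq[K]$ consists of a field $\Omega$ of characteristic zero, generic matrices $\bH^{(1)},\dots,\bH^{(r)}\in\Omega^{K\times K}$ with inverses $\bG^{(s)}$, and weights $\lambda_k^{(s)}\in\Omega$, such that
\begin{equation}\label{design}
\sum_{s=1}^r\lambda_k^{(s)}h^{(s)}_{kl}g^{(s)}_{lj}=\delta_{kl}\delta_{lj}\qquad(k,j\in J,\ l\in[K]).
\end{equation}
\end{defi}
Each matrix must be generic by itself, but different matrices may be algebraically related. Subsections~\ref{codebook}--\ref{aos} prove the following statement.

\begin{proposition}\label{transfer}
Let $\bH$ be generic, and suppose that there is an $r$-term design for $J$. For every $\eta>0$ there is a constant $c$ such that, for every $P>0$, any rates
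\[
R_j\le\left[\Big(\frac1r-\eta\Big)\frac12\log(1+P)-c\right]^+\ \ (j\in J),\qquad R_j=0\ \ (j\notin J)
\]
are achievable with strong secrecy.
\end{proposition}

Theorem~\ref{thm1} follows from this proposition and Lemmas~\ref{five} and~\ref{small}.

\begin{lemma}\label{five}
For every $K$ there is a five-term design for $[K]$, and a two-term design for each singleton $\{j\}$.
\end{lemma}
\begin{IEEEproof}
Let $M$ be a matrix of indeterminates and let $\Omega$ be the field they generate. Take the five matrices
\begin{equation}\label{fivelist}
M+I,\qquad M-I,\qquad I+M^{-1},\qquad I-M^{-1},\qquad M-M^{-1},
\end{equation}
with the weights $(\lambda^{(s)})=(\frac12,\frac12,\frac12,\frac12,-1)$ at every receiver. Write them as $\phi_s(M)$, where $\phi_1(x)=x+1,\dots,\phi_5(x)=x-1/x$.

Each $\phi_s$ is nonconstant. Hence its values at invertible complex matrices include all diagonalizable matrices whose eigenvalues avoid a certain finite set. These matrices are dense, so $\phi_s(M)$ is generic.

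Grouping the first two terms and the next two terms gives
\begin{equation}
\sum_{s=1}^5\lambda^{(s)}\frac{\phi_s(x)}{\phi_s(y)}
=\frac{xy-1}{y^2-1}+\frac yx\cdot\frac{xy-1}{y^2-1}-\frac yx\cdot\frac{x^2-1}{y^2-1}=1 .
\end{equation}
The matrices $M\otimes I$ and $I\otimes M$ commute, and $M$ and $M^2-I$ are invertible. We may therefore substitute $x=M\otimes I$ and $y=I\otimes M$ to get
\[
\sum_s\lambda^{(s)}\phi_s(M)\otimes\phi_s(M)^{-1}=I\otimes I .
\]
Entrywise this reads $\sum_s\lambda^{(s)}h^{(s)}_{kl}g^{(s)}_{l'j}=\delta_{kl}\delta_{l'j}$, and the case $l'=l$ is \eqref{design}.

For $J=\{j\}$, take $\bH^{(1)}=M$ and $\bH^{(2)}=M+\be_j\be_j^T$, and put $g=g^{(1)}_{jj}$. Since $\bH^{(2)}\bG^{(1)}\be_j=(1+g)\be_j$, we have $g^{(2)}_{lj}=g^{(1)}_{lj}/(1+g)$. The weights $-1/g$ and $(1+g)/g$ now satisfy \eqref{design}.
\end{IEEEproof}

For small $K$, polynomial interpolation gives shorter designs.

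\begin{lemma}\label{pencil}
Let $M$ be generic, let $\alpha=\diag(\alpha_k)$ and $\beta=\diag(\beta_k)$ be matrices over the same field, and put $Q=\alpha+\beta M$. Suppose that no $\alpha_k$ is an eigenvalue of $Q$. Suppose also that for each $k$ there is a polynomial $\chi_k$ of degree $p$ with $\chi_k(\alpha_k)\ne0$ and $\be_k^TM\chi_k(Q)=0$. Then there is a $(p+1)$-term design for $[K]$.
\end{lemma}
\begin{IEEEproof}
For a new indeterminate $x$, the matrix $M(I-Q/x)^{-1}$ is generic, because it specializes to $M$ at $1/x=0$. Consider
\[
f_{klj}(x)=\chi_k(x)\,\big[M(xI-Q)^{-1}\big]_{kl}\,\big[(xI-Q)M^{-1}\big]_{lj}.
\]
By hypothesis,
\[
\chi_k(x)\be_k^TM(xI-Q)^{-1}=\be_k^TM\big(\chi_k(x)I-\chi_k(Q)\big)(xI-Q)^{-1},
\]
which is a polynomial in $x$ of degree at most $p-1$. Thus $f_{klj}$ is a polynomial of degree at most $p$.

The matrix $(\alpha_kI-Q)M^{-1}$ is invertible and its $k$-th row is $-\beta_k\be_k^T$. So the $k$-th row of its inverse is $-\beta_k^{-1}\be_k^T$, and $f_{klj}(\alpha_k)=\chi_k(\alpha_k)\delta_{kl}\delta_{lj}$. Adjoin indeterminates $x_1,\dots,x_{p+1}$. Lagrange interpolation gives \eqref{design} with
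\[
\bH^{(s)}=M(I-Q/x_s)^{-1},\qquad
\lambda_k^{(s)}=\frac{\chi_k(x_s)}{\chi_k(\alpha_k)}\prod_{s'\ne s}\frac{\alpha_k-x_{s'}}{x_s-x_{s'}} .
\]
\end{IEEEproof}

\begin{lemma}\label{small}
There is a three-term design for $[K]$ when $K=2,3,4$, and a four-term design when $K=5$.
\end{lemma}
\begin{IEEEproof}
We verify the hypotheses of Lemma~\ref{pencil}.

\emph{Case $K=2$.} Take $M$ generic, $\alpha=0$, $\beta=I$, and let $\chi_k$ be the characteristic polynomial of $M$.

\emph{Case $K=3$.} Let $\tau_1,\tau_2,\tau_3$ and the entries of $M$ be indeterminates. Put $T=\diag(\tau_i)$ and
\[
S=\begin{pmatrix}0&-M_{23}&M_{32}\\ M_{13}&0&-M_{31}\\ -M_{12}&M_{21}&0\end{pmatrix}.
\]
Then $\det S=M_{13}M_{21}M_{32}-M_{12}M_{23}M_{31}\ne0$, and both $S$ and $MS$ have zero diagonal. For $\{k,i,l\}=\{1,2,3\}$ let
\[
\mu_{ki}=(MS)_{ki}/S_{ki}=M_{kk}-M_{kl}M_{ik}/M_{il}.
\]
For fixed $k$ the two values $\mu_{ki}$ are distinct and nonzero. Define $\alpha_k,\beta_k$ by the two equations $\alpha_k+\beta_k\mu_{ki}=\tau_i$, $i\ne k$. Then $\beta_k\ne0$ and $QS=ST$, so the eigenvalues of $Q$ are the $\tau_i$. We have $\alpha_k\ne\tau_i$ for $i\ne k$ because $\beta_k\mu_{ki}\ne0$, and $\alpha_k\ne\tau_k$ because $\alpha_k$ does not involve $\tau_k$. Take $\chi_k(x)=\prod_{i\ne k}(x-\tau_i)$. The $i$-th entry of $\be_k^TM\chi_k(Q)S$ is $(MS)_{ki}\chi_k(\tau_i)=0$, as required.

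\emph{Cases $K=4,5$.} Let $T=\diag(\tau_1,\tau_1,\tau_2,\tau_2)$ if $K=4$, and append the entry $\tau_3$ if $K=5$. Let the $\tau_i$, $\alpha_k$, $\beta_k$ and the entries of $S$ be indeterminates, and define
\[
Q=STS^{-1},\qquad M=\beta^{-1}(Q-\alpha),\qquad \chi_k(x)=\prod_{i=1}^{K-2}(x-\tau_i).
\]
All the hypotheses are immediate with $p=K-2$, except that $M$ is generic. For this it suffices to show that the map $(\alpha,\beta,S,\tau)\mapsto M$ has a surjective differential at one real point, since its image then contains an open set.

Take $\alpha=0$, $\beta=I$ and distinct $\tau_i$, and let $\Pi_i$ be the spectral projections of $Q$. The image of the differential contains $D$ and $DQ$ for every diagonal $D$, every commutator with $Q$, and every $\Pi_i$. Suppose that $\Xi$ annihilates this image under the pairing $\operatorname{tr}(\Xi\,\cdot)$. The commutators force $\Xi Q=Q\Xi$, so $\Xi=\sum_i\Xi_i$ with $\Xi_i=\Pi_i\Xi\Pi_i$. If $K=5$, then $\Pi_3$ has rank one and $\Xi_3=\operatorname{tr}(\Xi\Pi_3)\Pi_3=0$. The directions $D$ and $DQ$ show that $\Xi_1+\Xi_2$ and $\tau_1\Xi_1+\tau_2\Xi_2$ have zero diagonal. Hence so do $\Xi_1$ and $\Xi_2$.

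For $i=1,2$, let $U_i$ consist of the two columns of $S$ that belong to $\tau_i$, and let $V_i$ consist of the corresponding rows of $S^{-1}$. Then $\Xi_i=U_iAV_i$ for some $2\times2$ matrix $A$. It remains to choose $S$ so that both maps $A\mapsto\diag(U_iAV_i)$ are injective. Each condition is Zariski open in $S\in GL_K$, so it is enough to satisfy them one at a time. Take
\[
U^T=\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix},\qquad
V=\begin{pmatrix}1&0&1&0\\0&1&0&2\end{pmatrix},
\]
each padded with a zero column if $K=5$. The diagonal of $UAV$ begins with $(A_{11},A_{12},A_{21},2A_{22})$, and $VU$ is invertible. Complete $U_i=U$ to a matrix $S$ with a basis of $\ker V$. Then $V_i=(VU)^{-1}V$, and the $i$-th map is injective. For an $S$ that meets both conditions we get $\Xi=0$, so the differential is surjective.
\end{IEEEproof}

\subsection{Codebook construction}\label{codebook}
Fix a design for $J$, a generic real $\bH$ and $0<\eta<1$. Let $F\subset\mathbb R$ be the field generated by the gains. Since $\bH$ and $\bH^{(s)}$ are both generic, there is a field embedding $\sigma_s:F\to\Omega$ with $\sigma_s(h_{kl})=h_{kl}^{(s)}$. It also maps $g_{lj}$ to $g^{(s)}_{lj}$. Make $\Omega^r$ a vector space over $F$ by setting
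\[
f\cdot(\omega_1,\dots,\omega_r)=(\sigma_1(f)\omega_1,\dots,\sigma_r(f)\omega_r).
\]
On this space the true gains act as $\bH^{(s)}$ in component $s$. Define the additive maps $\iota(t)=(t,\dots,t)$ and $\pi_k(\omega)=\sum_s\lambda_k^{(s)}\omega_s$. Then \eqref{design} gives
\begin{equation}\label{extract}
\pi_k\big(h_{kl}g_{lj}\cdot\iota(t)\big)=\delta_{kl}\delta_{lj}\,t\qquad(k,j\in J,\ l\in[K],\ t\in\Omega).
\end{equation}

Let $\Lambda_m\subset\Omega$ be the additive group generated by all products of at most $m$ factors from the finite set $\{h_{kl}^{(s)}g_{lj}^{(s)}\}$, including the empty product. It is finitely generated and torsion-free, hence free of some rank $n_m\ge1$. The ranks grow at most polynomially in $m$, so we can fix $m$ with $n_m/n_{m+1}>1-\eta$. Write $n=n_m$ and $n'=n_{m+1}$, and fix bases of $\Lambda_m$ and $\Lambda_{m+1}$. For an integer $q\ge2^K$, the \emph{inner codebook} $\mathcal L$ consists of the $q^n$ elements of $\Lambda_m$ whose coordinates lie in $\{0,\dots,q-1\}$.

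Given words $t_{lj}\in\mathcal L$ for $l\in[K]$ and $j\in J$, put
\begin{equation}\label{digits}
x_l=\sum_{j\in J}g_{lj}\cdot\iota(t_{lj}),\qquad v_k=\sum_{l=1}^Kh_{kl}\cdot x_l .
\end{equation}
By \eqref{extract}, $\pi_k(v_k)=t_{kk}$ for $k\in J$. Component $s$ of $v_k$ is $\sum_{l,j}h^{(s)}_{kl}g^{(s)}_{lj}t_{lj}\in\Lambda_{m+1}$, and its coordinates are fixed integer combinations of those of the $t_{lj}$. Hence $v_k$ takes at most
\begin{equation}
\Gamma=(c_1q)^{rn'}
\end{equation}
values, where $c_1\ge1$ does not depend on $q$.

The $F$-span of $\iota(\Lambda_m)$ has a finite dimension $n_0$. Choose a basis and identify this span with $F^{n_0}\subset\mathbb R^{n_0}$. Now $x_l$ and $v_k$ are real vectors, and $v_k=\sum_lh_{kl}x_l$ holds with ordinary multiplication. Let $a_0>0$ bound all possible $\|x_l\|_1$. Let $\Delta>0$ be the least $\ell^\infty$ distance between two distinct values of the same $v_k$, $k\in J$. None of these quantities depends on $P$.

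Assume $P\ge\Gamma^2$, and let $B\ge1$ be the largest integer with $B\Gamma^B\le\sqrt P$. Set
\begin{equation}\label{rates}
c_2=K\log(1+3a_0/\Delta),\qquad R'=Bn(K-1)+1,\qquad R=Bn(\log q-K+1)-c_2-2 .
\end{equation}
Assume $R>0$, and let $R_j\le R$ for $j\in J$. The \emph{outer codebook} of user $j\in J$ has one bin for each message and $\lceil2^{NR'}\rceil$ codewords in each bin. All codewords are drawn independently and uniformly from $(\mathcal L^B)^N$. The codebooks are public.

\subsection{Encoding}\label{encode}
Transmitter $j\in J$ picks a codeword uniformly from the bin of $W_j$. This supplies $B$ values of $t_{jj}$ for each channel use. For every $j\in J\setminus\{l\}$, Transmitter $l$ privately draws $B$ fresh, independent, uniform jamming words $t_{lj}\in\mathcal L$ for each channel use. It forms the $B$ corresponding vectors $x_l$ in \eqref{digits}, concatenates them into $\bar x_l\in\mathbb R^{n_0B}$, and sends
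\begin{equation}
X_l=\langle\theta,\bar x_l\rangle,\qquad \theta\in[-\theta_0,\theta_0]^{n_0B},\quad\theta_0=\frac{\sqrt P}{a_0B}.
\end{equation}
The vector $\theta$ is public, is common to all transmitters, and is chosen below. Since $|X_l|\le\sqrt P$, the power constraint holds. With bars again denoting concatenation, Receiver $k$ observes $Y_k=\langle\theta,\bar v_k\rangle+Z_k$.

\subsection{Decoding}\label{decod}
\begin{lemma}\label{proj}
Let all the words $t_{lj}$ be independent and uniform. There is a $\theta$ such that $H(\bar v_k|Y_k)\le c_2$ for all $k\in J$.
\end{lemma}
\begin{IEEEproof}
Fix $\theta$ and let $p(y|v)$ be the density of $Y_k$ given $\bar v_k=v$. Bound the conditional entropy by the cross-entropy with the distribution on $v$ proportional to $\sqrt{p(y|v)}$. Jensen's inequality then gives
\[
H(\bar v_k|Y_k)\le\mathbb E\log\sum_{v}\sqrt{\frac{p(Y_k|v)}{p(Y_k|\bar v_k)}}
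\le\log\mathbb E\sum_ve^{-\langle\theta,v-\bar v_k\rangle^2/8},
\]
where $v$ runs over the at most $\Gamma^B$ values of $\bar v_k$.

Now let $\theta$ be uniform on its cube. If $v\ne\bar v_k$, integrate over a coordinate in which they differ by at least $\Delta$. The average of the exponential is then at most $\sqrt{8\pi}/(2\theta_0\Delta)\le3/(\theta_0\Delta)$. By Jensen's inequality again, the average of $H(\bar v_k|Y_k)$ over $\theta$ is at most
\[
\log\Big(1+\frac{3a_0B\Gamma^B}{\Delta\sqrt P}\Big)\le\log(1+3a_0/\Delta).
\]
Sum over $k\in J$ and choose a $\theta$ for which the sum is at most its average.
\end{IEEEproof}

Fix this $\theta$. Since $\bar v_k$ determines $\bar t_{kk}$,
\[
I(\bar t_{kk};Y_k)\ge Bn\log q-c_2>R+R'\qquad(k\in J).
\]
Averaged over the outer codebooks, all words other than $t_{kk}$ are i.i.d.\ uniform and independent of user $k$'s codebook and chosen index. User $k$ thus sees the memoryless channel $\bar t_{kk}\to Y_k$. By the random coding theorem, its expected error probability tends to zero as $N\to\infty$.

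\subsection{Analysis of Security}\label{aos}
Fix $j\in J$ and put $\tilde t_j=(t_{lj}-t_{jj})_{l\ne j}$. For every $k\ne j$ we have $\sum_lh_{kl}g_{lj}=0$. The part of $v_k$ that involves the words $t_{1j},\dots,t_{Kj}$ is therefore
\begin{equation}
\sum_lh_{kl}g_{lj}\cdot\iota(t_{lj})=\sum_{l\ne j}h_{kl}g_{lj}\cdot\iota(t_{lj}-t_{jj}),
\end{equation}
which is a function of $\tilde t_j$. Let $E_j$ collect the $NB$ values of $\tilde t_j$ in the block. Then $(\by_{-j},W_{-j})$ is a function of $E_j$, the other messages, the words $t_{li}$ with $i\ne j$, and the noise. For fixed codebooks, the last three are jointly independent of $(W_j,E_j)$. Hence
\begin{equation}\label{leak}
I(W_j;\by_{-j},W_{-j})\le I(W_j;E_j).
\end{equation}
The channel $t_{jj}\to\tilde t_j$ is memoryless with finite alphabets, and
\[
I(t_{jj};\tilde t_j)\le(K-1)n\big(\log(2q-1)-\log q\big)<(K-1)n .
\]
So $R'$ exceeds the mutual information of $B$ uses of this channel.

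We apply the soft covering theorem in the form of \cite[Sec.~III-A]{hou}. It states that if $\lceil 2^{NR'}\rceil$ codewords are drawn i.i.d.\ from $P_U^{\otimes N}$ for a finite memoryless channel $U\to V$, and $R'>I(U;V)$, then the expected divergence of the output law under a uniformly chosen codeword from $P_V^{\otimes N}$ tends to zero. The right side of \eqref{leak} is at most the average of these divergences over the bins, so its expectation tends to zero. For all large $N$ there are therefore codebooks for which the sum of all error probabilities and leakages is below $\epsilon$. This proves \eqref{strong}.

It remains to evaluate $R$. By the choice of $B$, we have $(2\Gamma)^{B+1}\ge(B+1)\Gamma^{B+1}>\sqrt P$. Thus \eqref{rates} gives
\[
R\ge\frac{n(\log q-K+1)}{1+rn'\log(c_1q)}\cdot\frac12\log(1+P)-c_3,
\]
with $c_3$ independent of $P$. As $q\to\infty$ the first fraction tends to $n/(rn')>1/r-\eta$. Fix $q$ so that it exceeds $1/r-\eta$. Take $c\ge c_3$ so large that the claimed rate is zero when $P<\Gamma^2$; it is then also zero whenever $R\le0$. This proves Proposition~\ref{transfer} and Theorem~\ref{thm1}.

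\section{Converse}\label{converse}
\subsection{Proof of Theorem 2(a)}
Take a code as in Definition~\ref{def1} with $\epsilon(1+\sum_kR_k)\le1$. Put $L=\frac N2\log(1+P)$ and $\bs_k=\sum_lh_{kl}\bX_l$, and let $\fl U$ be the componentwise integer part of $U\in\mathbb R^N$. The symbols $\lesssim$ and $\approx$ allow an error $O(N)$ whose constant does not depend on $P$ or on the code.

We use two elementary facts. First, if $U$ is a fixed real linear combination of $U_1,\dots,U_m$, then
\begin{equation}\label{round}
H(\fl U\mid\fl{U_1},\dots,\fl{U_m})\approx0,
\end{equation}
because each coordinate has boundedly many possible values under the conditioning. Second, an integer vector with second moment $O(N(1+P))$ has entropy $\lesssim L$, and one with second moment $O(N)$ has entropy $\approx0$. This follows by adding a uniform vector on the unit cube and using the Gaussian entropy bound.

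We first remove the noise. Fano's inequality gives $H(W_k|\by_k)\approx0$. Moreover,
\[
I(W_k;\by_k\mid\fl{\bs_k})\le h(\by_k-\fl{\bs_k})-h(\mathbf z_k)\le N/2,\qquad
H(\fl{\bs_k}\mid\by_k)\le H(\fl{\bs_k}-\fl{\by_k})\approx0 .
\]
With $O_j=(\fl{\bs_k},W_k)_{k\ne j}$, these bounds and \eqref{weak} yield
\begin{equation}\label{noiseless}
H(W_k\mid\fl{\bs_k})\approx0,\qquad I(W_j;O_j)\le I(W_j;\by_{-j})+H(O_j|\by_{-j})\approx0 .
\end{equation}

A \emph{labelled vector} $\sA$ is a bounded random vector $U\in\mathbb R^N$ together with a finite-valued random label $W$. Its entropy is $\sH(\sA)=H(\fl U\mid W)$. The multiple $c\sA$ scales the vector. A sum of labelled vectors is always formed from \emph{independent copies}, by adding the vectors and keeping all labels. By \eqref{round}, $\sH(c\sA)\approx\sH(\sA)$ for fixed $c\ne0$, and $\sH(\sA+\sB)\gtrsim\sH(\sA)$.

Let $\sA_l$ be $\bX_l$ with a constant label, and let $\sB_l$ be $\bX_l$ with the label $W_l$. Write $a_l=\sH(\sA_l)$ and $b_l=\sH(\sB_l)$. By \eqref{noiseless}, \eqref{round} and the independence of the transmitters,
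\[
NR_l\lesssim I(W_l;\fl{\bs_l})\lesssim I(W_l;\fl{\bX_1},\dots,\fl{\bX_K})=I(W_l;\fl{\bX_l})\lesssim NR_l .
\]
Therefore
\begin{equation}\label{C1}
a_l-b_l\approx NR_l .
\end{equation}
Next, $H(\fl{\bs_k})\gtrsim NR_k+H(\fl{\bs_k}\mid W_k,\fl{\bX_k})$. This gives a form of the helper lemma of \cite{xu}:
\begin{equation}\label{C2}
NR_k+\sH\Big(\sum_{l\ne k}h_{kl}\sA_l\Big)\lesssim\sH\Big(\sum_lh_{kl}\sA_l\Big)\lesssim L .
\end{equation}

Now fix $j$ and put $V_l=\bX_l/g_{lj}$. Since $\bX_l=\sum_kg_{lk}\bs_k$, each $V_l-\bs_j$ is a linear combination of the $\bs_k$ with $k\ne j$. So is each $V_l-V_m$. For $l\ne j$ and $m\ne l$, it follows from \eqref{round} and \eqref{noiseless} that
\begin{align*}
NR_j&\lesssim H(W_j|O_j)\lesssim H(\fl{\bs_j}\mid O_j)\lesssim H(\fl{V_l}\mid O_j)\lesssim H(\fl{V_l}\mid\fl{V_l-V_m},W_{-j})\\
&\lesssim H(\fl{V_l}\mid W_{-j})+H(\fl{V_m}\mid W_{-j})-H(\fl{V_l-V_m}\mid W_{-j}).
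\end{align*}
Put $\gamma_{jl}=-g_{jj}/g_{lj}$. The cases $m\ne j$ and $m=j$ read
\begin{align}
NR_j+\sH(\sB_l/g_{lj}-\sB_m/g_{mj})&\lesssim b_l+b_m\qquad(j,l,m\text{ distinct}),\label{C3}\\
NR_j+\sH(\sA_j+\gamma_{jl}\sB_l)&\lesssim b_l+a_j\qquad(j\ne l).\label{C4}
\end{align}
Also, $\bX_j+\gamma_{jl}\bX_l=g_{jj}(V_j-V_l)$, so $I(W_j;\fl{\bX_j+\gamma_{jl}\bX_l}\mid W_l)\lesssim I(W_j;O_j)\approx0$. In other words,
\begin{equation}\label{C5}
\sH(\sB_j+\gamma_{jl}\sB_l)\approx\sH(\sA_j+\gamma_{jl}\sB_l).
\end{equation}

The entropy on the left of \eqref{C4} is $\gtrsim a_j$, so $NR_j\lesssim b_l$. Together with \eqref{C1} and \eqref{C2}, this gives
\begin{equation}\label{chain}
2NR_j+NR_l\lesssim NR_j+b_l+NR_l\approx NR_j+a_l\lesssim L,
\end{equation}
which proves part (a). Summing over ordered pairs $(j,l)$ gives $d_\Sigma\le K/3$.

\subsection{Proof of Theorem 2(b)}
Let $K\ge5$ and suppose that $d_\Sigma=K/3$. At a maximizing point all the inequalities $2d_j+d_l\le1$ are tight, so every $d_k$ equals $1/3$. Take a corresponding sequence of codes with $P\to\infty$. From now on labelled vectors are sequences along these codes, scalars are fixed, and $\lesssim$ and $\approx$ allow an error $o(L)$. By \eqref{chain},
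\begin{equation}\label{tight}
NR_l\approx b_l\approx L/3,\qquad a_l\approx2L/3 .
\end{equation}
We will show that these equalities force the desired signal to align with the interference.

\emph{Step 1: Alignment defines a field.} Independent, finitely supported random variables in an abelian group satisfy
\begin{align*}
H(X+Y+Z)+H(X)&\le H(X+Y)+H(X+Z),\\
H(X-Z)+H(Y)&\le H(X+Y)+H(Y+Z).
\end{align*}
These are the Kaimanovich--Vershik inequality \cite{kv} and the Ruzsa triangle inequality \cite{ruzsa,tao}. Apply them to integer parts, conditionally on all labels. By \eqref{round}, they hold for labelled vectors with $\lesssim$ in place of $\le$.

Write $\sB\preceq\sA$ if $\sH(\sA+\sB)\lesssim\sH(\sA)$, and write $\sA\sim\sB$ if this holds in both directions. The relation is preserved when both sides are multiplied by a nonzero scalar. It has three further properties.
\begin{enumerate}
\item[(i)] If $\sB\preceq\sA$ and $\sC\preceq\sA$, then $\sB+\sC\preceq\sA$. This follows from the first inequality above.
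\item[(ii)] If $\sC\preceq\sB\preceq\sA$, then $\sC\preceq\sA$. Indeed,
$\sH(\sA+\sC)\lesssim\sH(\sA+\sB+\sC)\lesssim\sH(\sA+\sB)+\sH(\sB+\sC)-\sH(\sB)\lesssim\sH(\sA)$.
\item[(iii)] If $\sB\preceq\sA$, then $\sH(\sB)\lesssim\sH(\sA)$. If in addition $\sH(\sB)\approx\sH(\sA)$, then $\sA\sim\sB$ by definition.
\end{enumerate}

\begin{lemma}\label{field}
If $\sA\preceq\sA$, then $\FF(\sA)=\{c\in\mathbb R:c\sA\preceq\sA\}$ is a subfield of $\mathbb R$, and $c\sA\sim\sA$ for each nonzero $c\in\FF(\sA)$. If also $\sA\sim u\sB$ for some $u\ne0$, then $\FF(\sB)=\FF(\sA)$.
\end{lemma}
\begin{IEEEproof}
The set contains $0$ and $1$. For a nonzero element $c$, property (iii) gives $c\sA\sim\sA$. Scaling and (ii) then give closure under inverses and products, and also the last assertion. The Ruzsa inequality gives $\sH(\sA-\sA)\lesssim2\sH(\sA+\sA)-\sH(\sA)\lesssim\sH(\sA)$, so $-1\in\FF(\sA)$.

For sums we use a standard dilation argument (compare \cite{tao,wu}). Let $c,c'\in\FF(\sA)$, let $U_0,U_1,U_2$ be independent copies of the vector of $\sA$, and condition on their three labels. The vector $Z=U_0+(c+c')U_1$ is a linear combination of $U_0+cU_1+c'U_2$ and $U_1-U_2$. Hence the joint entropy of $\fl Z$ and $\fl{U_1-U_2}$ is $\lesssim\sH(\sA+c\sA+c'\sA)+\sH(\sA-\sA)$. Given $U_0$ and $U_1$, the entropy of $\fl{U_1-U_2}$ is $\approx\sH(\sA)$. So, using (i),
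\[
\sH(\sA+(c+c')\sA)+\sH(\sA)\lesssim\sH(\sA+c\sA+c'\sA)+\sH(\sA-\sA)\lesssim2\sH(\sA).
\]
Thus $c+c'\in\FF(\sA)$.
\end{IEEEproof}

\emph{Step 2: The off-diagonal entries of $\bH$ and $\bG$ lie in one such field, up to scaling.} By \eqref{C2}, \eqref{C3} and \eqref{tight}, for distinct $k,l,m$,
\begin{equation}\label{aligned}
h_{kl}\sA_l\sim h_{km}\sA_m,\qquad \sB_l/g_{lk}\sim-\sB_m/g_{mk}.
\end{equation}
Transitivity gives $\sA_l\preceq\sA_l$ and $\sB_l\preceq\sB_l$. By Lemma~\ref{field}, the minus sign in \eqref{aligned} can be dropped, all the $\sA_l$ have the same field $\FF$, and all the $\sB_l$ have the same field $\FF'$.

We claim that $\FF'\subseteq\FF$. Fix $j\ne l$ and put $\sC=\sB_j+\gamma_{jl}\sB_l$. By \eqref{C4} and \eqref{tight}, $\gamma_{jl}\sB_l\preceq\sA_j$. Also $\sB_j\preceq\sA_j$, since conditioning gives $\sH(\sA_j+\sB_j)\le\sH(\sA_j+\sA_j)$. Hence $\sC\preceq\sA_j$. By \eqref{C5}, $\sH(\sC)\approx a_j$, so $\sC\sim\sA_j$. For nonzero $c\in\FF'$ we have $c\sB_j\preceq\sB_j\preceq\sA_j$ and $c\gamma_{jl}\sB_l\preceq\gamma_{jl}\sB_l\preceq\sA_j$. Therefore $c\sA_j\preceq c\sC\preceq\sA_j$, which proves the claim.

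By \eqref{aligned} there are nonzero reals $u_l,w_l$ with $u_l\sA_l\sim\sA_1$ and $\sB_l/w_l\sim\sB_1$. For fixed $k$, \eqref{aligned} then shows that the numbers $h_{kl}/u_l$, $l\ne k$, have their ratios in $\FF$. The same holds for the numbers $g_{lk}/w_l$, $l\ne k$. We can thus choose nonzero reals $\rho_k,\rho'_j$ such that the matrices with entries
\[
\hat h_{kl}=\frac{h_{kl}}{\rho_ku_l},\qquad\hat g_{lj}=\frac{g_{lj}}{w_l\rho'_j}
\]
have all their off-diagonal entries in $\FF$.

\emph{Step 3: The direct gains lie in the same field.} This is the step that needs $K\ge5$.

\begin{lemma}\label{rigid}
Let $K\ge5$ and let $\bH$ be generic. If real diagonal matrices satisfy $\bH D_1+D_2+\bH D_3\bH=D_4\bH$, then $D_2=D_3=0$ and $D_1=D_4$ is a multiple of $I$.
\end{lemma}
\begin{IEEEproof}
This is a linear system in $4K$ unknowns, and the assertion is that its rank is $4K-1$. Its minors are integer polynomials in the gains, so it suffices to check one matrix. Take the matrix with ones in positions $(k,k+1)$ and $(k,k+2)$, indices modulo $K$, and zeros elsewhere. Since $0,1,2,3,4$ are distinct modulo $K$, entry $(k,k+4)$ of the equation gives $(D_3)_{k+2}=0$. Thus $D_3=0$. The diagonal then gives $D_2=0$, and the entries $(k,k+1)$ and $(k,k+2)$ give $(D_1)_{k+1}=(D_4)_k=(D_1)_{k+2}$.
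\end{IEEEproof}

Consider the following system in the unknowns $\xi_k,\xi'_j,\zeta_l$, all of whose coefficients lie in $\FF$:
\begin{equation}\label{system}
\xi_k\hat g_{kj}+\hat h_{kj}\xi'_j+\sum_{l\ne k,j}\hat h_{kl}\zeta_l\hat g_{lj}=0\qquad(k\ne j).
\end{equation}
Make the invertible real substitution
\[
\zeta_l=u_lw_l(D_1)_l,\qquad
\xi_k=\hat h_{kk}\zeta_k+\frac{w_k}{\rho_k}(D_2)_k,\qquad
\xi'_j=\hat g_{jj}\zeta_j+\frac{u_j}{\rho'_j}(D_3)_j .
\]
After multiplication by $\rho_k\rho'_j$, the system says that $\bH D_1\bG+D_2\bG+\bH D_3$ is a diagonal matrix $D_4$. Multiply on the right by $\bH$ and apply Lemma~\ref{rigid}. The real solutions of \eqref{system} form a line, whose nonzero points satisfy $\zeta_k\ne0$ and $\xi_k=\hat h_{kk}\zeta_k$. By Gaussian elimination over $\FF$, this line contains a nonzero vector with entries in $\FF$. Hence $\hat h_{kk}\in\FF$.

Now $h_{kl}\sA_l\sim\rho_k\hat h_{kl}\sA_1\sim\rho_k\sA_1$ for every $l$, including $l=k$. By (i) and (iii),
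\[
\sH\Big(\sum_lh_{kl}\sA_l\Big)\lesssim a_1\approx2L/3 .
\]
But \eqref{C2} and \eqref{tight} show that the left side is $\gtrsim L/3+2L/3=L$. This contradiction proves part (b).

\subsection{Proof of Corollary 1}\label{proofcor}
The bounds on $d_\Sigma$ and the criterion for equality follow from Theorems~\ref{thm1} and~\ref{thm2}, with $\eta\to0$ slowly as $P\to\infty$. Theorem~\ref{thm2}(a) also shows that $\mathcal D$ is contained in the polytope in \eqref{region}.

Let $K\le4$. Theorem~\ref{thm1} achieves $(\frac13,\dots,\frac13)$, and Proposition~\ref{transfer} with the two-term design of Lemma~\ref{five} achieves each $\frac12\be_j$. Let $d$ lie in the polytope and let $d_j$ be its largest coordinate. If $d_j\le\frac13$, then $d$ is dominated by the first point. Otherwise $\frac13<d_j\le\frac12$, and $d$ is dominated by the point with $j$-th coordinate $d_j$ and all other coordinates $1-2d_j$. That point lies on the segment from $(\frac13,\dots,\frac13)$ to $\frac12\be_j$. Time sharing between independent codes preserves strong secrecy, so $d$ is achievable.

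\section{Conclusion}\label{conclude}
For generic constant gains, the sum secure degrees of freedom of the $K$-user interference channel remain linear in $K$ when all unintended receivers pool their outputs. Each user keeps at least $1/5$ of a degree of freedom with strong secrecy, using only private randomness at the transmitters. For $K\le4$ each user keeps $1/3$, which is optimal, and the whole region is given by \eqref{region}. For $K\ge5$ we have shown that $K/r_K\le d_\Sigma<K/3$, and the exact value remains open.

\end{document}
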